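\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cl}{{\rm cl}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\eR}{\tilde{\mR}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\qed}{\hspace*{\fill}~$\blacksquare$\par}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
On the necessity of non-classically constrained analytic interpolation \\ for robust control with time-varying controllers
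}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ringh, Karlsson, and Lindquist gave a sufficient condition for robust stabilization of a scalar plant, in the form of an analytic interpolation problem with frequency-dependent range constraints. We prove a converse that covers time-varying controllers. The plant is rational and may be multivariable. The uncertainty consists of the stable time-invariant perturbations that can be deformed to zero inside a frequency-dependent template, together with their limits. The template is bounded and open in a complex space of structured matrices, and its sections are connected and have no jumps, but need not be convex. If one linear time-varying or nonlinear controller gives every perturbed loop a finite incremental $L_2$ gain, then the interpolation problem is solvable. Moreover, finite-dimensional time-invariant controllers match its worst-case performance to any accuracy. In particular, linear time-varying controllers cannot improve on the optimum of complex $\mu$-synthesis.
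\end{abstract}

\section{Introduction}\label{sec:introduction}

Analytic interpolation is a basic tool for determining how much uncertainty a feedback loop can tolerate. It gives the maximum gain margin \cite{tannenbaum1980, khargonekar1985non} and the largest stabilizable ball of plants \cite{kimura1984}, as well as bounds on the delay margin \cite{ringh2019}. Ringh, Karlsson, and Lindquist \cite{ringh2020} treated general connected sets of stable multiplicative perturbations of a scalar plant. Their main result \cite[Thm.~5]{ringh2020} is a sufficient condition for robust stabilizability: an interpolant should avoid a forbidden set at each frequency. Later work has given exact conditions for segments of plants \cite{cui2024, qiu2026}.

These results concern linear time-invariant (LTI) controllers, so an unsolvable interpolation problem need not be a limitation of feedback as such. For instance, periodic controllers can achieve arbitrarily large gain margins where LTI controllers cannot \cite{khargonekar1985periodic, francis1988}. On the other hand, time variation does not improve nominal $\Hinf$ performance \cite{feintuch1985, khargonekar1986}, nor robust stabilization of several unstructured norm-bounded families \cite{poolla1987, khargonekar1987, shamma1991}. In those problems the LTI specification is a norm bound, and hence convex in the closed-loop map. A linear time-varying (LTV) design can then be replaced by an average of its time shifts \cite{shamma1991}. Structured perturbations also lead to a norm bound, after scaling, if they are allowed to vary slowly in time \cite{poolla1995}.

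For time-invariant perturbations that are structured, or whose values do not fill a disc, the specification is in general not convex. The average of two robust designs may then fail to be robust. Can time variation exploit this? We show that it cannot, when the uncertainty is specified frequency by frequency through a bounded open template with connected sections and no jumps. Theorem~\ref{thm:main} states that the interpolation condition is then necessary and sufficient among all controllers that give finite incremental gains. This class contains all stabilizing LTV controllers, and the gains need not be bounded uniformly in the perturbation. The theorem also shows that rational controllers approach the optimal worst-case performance. It holds for multivariable linear fractional interconnections, which include the coprime factor perturbations proposed for study in \cite{ringh2020}. Corollary~\ref{cor:envelope} gives a corresponding converse for every bounded connected uncertainty set containing zero, after an arbitrarily small frequency-wise enlargement. We are not aware of an earlier proof even for the structured balls of $\mu$-synthesis \cite{packard1993}.

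The proof builds on the shift averaging of \cite{shamma1991}. It also uses an observation familiar from sampled-data analysis \cite{dullerud1993}: a periodic loop spreads a sinusoid over several frequencies, on which an LTI perturbation can act independently. The new step is to average with respect to an \emph{ergodic} measure on shifted closed loops. A perturbation concentrated near one frequency then sees only the averaged loop, and this replaces convexity.

Section~\ref{sec:background} states the problem. Section~\ref{sec:lti} extends the condition of \cite{ringh2020} to the present setting, and Section~\ref{sec:main} contains the main result. Two examples are given in Section~\ref{sec:examples}, followed by conclusions in Section~\ref{sec:conclusions}. The two longer proofs are in the appendix.

\section{Background and problem formulation}\label{sec:background}

\subsection{Notation}
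We write $\mC_+$ for the open right half plane, $\tilde{\mC}_+$ for its closure in the Riemann sphere, and $\eR := \mR \cup \{\infty\}$. The last two sets carry the chordal metric. The space $\Hinf$ consists of the bounded analytic matrix functions on $\mC_+$, and $\cA$ of those that extend continuously to $\tilde{\mC}_+$. The rational members of $\cA$ are norm dense in $\cA$. The \emph{pointwise topology} on $\Hinf$ is that of pointwise convergence in $\mC_+$. On bounded sets it agrees with locally uniform convergence, and closed bounded sets are compact and metrizable. For $0<r<1$, the map
\[
\varphi_r(s) := (s+r)/(1+rs)
\]
takes $\tilde{\mC}_+$ onto a compact disc in $\mC_+$. As $r \to 0$ it tends to the identity, uniformly in the chordal metric.

Signals are complex; see Remark~\ref{rem:real} for real systems. The space $L_{2e}$ consists of the locally square integrable signals on $[0,\infty)$, and $\|f\|_t$ is the $L_2$ norm of $f$ up to time $t$. Transfer functions act causally, from zero initial conditions. Vector norms and induced matrix norms are written $|\cdot|$. For a set $\cK$ of pairs $(\omega,X)$, the \emph{section} at $\omega$ is $\cK(\omega) := \{X \mid (\omega,X) \in \cK\}$.

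Finally, for matrices $Z$ and $X$ put
\[
g(Z,X) := |Z(I-XZ)^{-1}|,
\]
with $g = \infty$ if $I-XZ$ is singular. For finite $\gamma$,
\begin{equation}\label{eq:g}
g(Z,X) \le \gamma \iff |Z\xi| \le \gamma |\xi - XZ\xi| \text{ for all } \xi .
\end{equation}
Indeed, if the right-hand condition holds and $\xi = XZ\xi$, then $Z\xi=0$ and so $\xi=0$. Thus $g$ has closed sublevel sets, and it is continuous as a map into $[0,\infty]$.

\subsection{Problem formulation}
Consider the interconnection
\begin{subequations}\label{eq:loop}
\begin{align}
z &= G_{11}w + G_{12}u, \label{eq:loop_a}\\
y &= G_{21}w + G_{22}u, \qquad u = K(y), \label{eq:loop_b}\\
w &= d + \Delta z, \label{eq:loop_c}
\end{align}
\end{subequations}
with external input $d$ and perturbation $\Delta \in \Hinf$. Throughout, $G$ is proper and rational, with a realization that is stabilizable from $u$ and detectable from $y$. To express internal stability, we include $u$ and $y$ among the components of $z$, and additive disturbances on the control input and the measurement among those of $w$. Channels without uncertainty correspond to zero entries of $\Delta$.

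A \emph{controller} is any causal map $K$ on $L_{2e}$ with $K(0)=0$. It is \emph{rational} if it is given by a proper rational matrix with $I-G_{22}(\infty)K(\infty)$ invertible. The loop is \emph{well posed} if \eqref{eq:loop} has a unique solution in $L_{2e}$ for each $d \in L_{2e}$. In that case, let $\gamma(K,\Delta)$ be the infimum of all $\gamma$ such that any two solutions satisfy
\[
\|z - z'\|_t \le \gamma \|d - d'\|_t \quad \text{for all } t .
\]
Otherwise put $\gamma(K,\Delta)=\infty$. We say that $K$ \emph{incrementally stabilizes} $\Delta$ if $\gamma(K,\Delta)<\infty$. For a linear controller, time-varying or not, this is ordinary $L_2$ stability.

To measure performance, fix partitions $d=(d_p,d_o)$ and $z=(z_p,z_o)$. Let $\gamma_p(K,\Delta)$ be the infimum of all $\gamma$ such that $\|z_p-z_p'\|_t \le \gamma\|d_p-d_p'\|_t$ for all $t$ whenever $d_o=d_o'$. For a linear controller this is the induced norm from $d_p$ to $z_p$.

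\subsection{Classical results for the unperturbed problem}\label{sec:youla}
We recall the Youla parametrization \cite[Ch.~12]{zhou1996}. There are stable rational coprime factorizations $G_{22} = N_rD_r^{-1} = D_l^{-1}N_l$, with $D_r$ and $D_l$ biproper, and a proper rational $R_0$, such that
\begin{gather*}
M_0 := G_{11}+G_{12}R_0G_{21}, \\
M_1 := G_{12}D_r, \qquad M_2 := D_lG_{21}
\end{gather*}
belong to $\cA$ and the following holds. The maps $w \mapsto z$ produced by nominally stabilizing rational controllers are exactly the functions $M_0+M_1QM_2$ with $Q \in \cA$ rational and $Q(\infty)$ outside a proper algebraic set. We call them \emph{rational closed loops}. They are norm dense in the set of \emph{interpolants}
\[
\cT := \{ M_0 + M_1QM_2 \mid Q \in \cA \}.
\]

By our convention on $w$ and $z$, the matrix $M_1$ contains the blocks $D_r$ and $N_r$, and $M_2$ contains $D_l$ and $N_l$. Hence there are rational $J_1,J_2 \in \cA$ with $J_1M_1=I$ and $M_2J_2=I$. Put $\Pi_1 := I-M_1J_1$ and $\Pi_2 := I-J_2M_2$. Then
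\begin{equation}\label{eq:annihilate}
\Pi_1G_{12}=0, \qquad G_{21}\Pi_2=0 .
\end{equation}

For a compact set $\cK$ of pairs $(\omega,X)$ with $\omega \in \eR$, the \emph{interpolation problem for $\cK$} is to find $M \in \cT$ such that
\begin{equation}\label{eq:problem}
\det\big(I - XM(i\omega)\big) \neq 0 \quad \text{for all } (\omega,X) \in \cK .
\end{equation}
This condition is open in $M$. If the problem is solvable, it is therefore solved by a rational closed loop.

\begin{ex}\label{ex:scalar}
In \cite{ringh2020}, a scalar plant $P$ is multiplied by a stable perturbation $\delta$. Put $v=P(u+w_1)$, $y=v+w_2$, and $z=(v,u,y)$. Let the only nonzero entry of $\Delta$ be $\delta-1$, acting from $v$ to $w_2$. The entry of $M$ from $w_2$ to $v$ is $-T$, where $T$ is the complementary sensitivity function, and
\[
\det(I-\Delta M) = 1+T(\delta-1).
\]
Assume that the poles $p_k$ and zeros $z_\ell$ of $P$ in the closed right half plane are simple and off the imaginary axis. If $P$ is biproper, $T$ ranges over the functions in $\cA$ with $T(p_k)=1$ and $T(z_\ell)=0$. If $P$ is strictly proper, it ranges over a dense subset of those that also vanish at infinity.
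\end{ex}

\subsection{Assumptions on the set of perturbations}\label{sec:ass}
A set $\Omega \subset \Hinf$ is \emph{admissible} if it is bounded, contains $0$, and is connected in the pointwise topology. Its \emph{cluster graph} $\cK_\Omega$ is the compact set of all $(\omega,X)$, $\omega \in \eR$, such that
\[
s_n \to i\omega \quad \text{and} \quad \Delta_n(s_n) \to X
\]
for some $s_n \in \mC_+$ and $\Delta_n \in \Omega$.

Next we describe uncertainty that is specified frequency by frequency. Fix a complex linear space $\cS$ of matrices, which represents the structure. A \emph{template} is a bounded open subset $\cV$ of $\eR \times \cS$ whose sections are connected and contain $0$. It is \emph{regular} if the sections have no jumps, in the sense that $(\cl\,\cV)(\omega) = \cl(\cV(\omega))$ for all $\omega \in \eR$.

Among the $\cS$-valued functions in $\cA$, those with $\Delta(i\omega) \in \cV(\omega)$ for all $\omega \in \eR$ form a norm open set. Let $\Omega_0(\cV)$ be its connected component containing $0$. Let $\Omega(\cV)$ be the closure of $\Omega_0(\cV)$ in the pointwise topology. It is a compact admissible set.

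\begin{ex}\label{ex:convex}
Let $U \subset \cS$ be bounded, open, and convex, with $0 \in U$. Then $\cV = \eR \times U$ is a regular template, and $\Omega(\cV)$ consists of all $\Delta \in \Hinf$ with values in $\cl\,U$. One inclusion follows from the Poisson formula. For the other, approximate $\Delta$ by $(1-r)\,\Delta\circ\varphi_r$.
\end{ex}

\section{Non-classically constrained interpolation for rational controllers}\label{sec:lti}

We first extend the condition of \cite{ringh2020} by a standard zero-counting argument.

\begin{thm}\label{thm:lti}
Let $\Omega$ be admissible. There is a rational controller with $\sup_{\Delta\in\Omega}\gamma(K,\Delta)<\infty$ if and only if the interpolation problem for $\cK_\Omega$ is solvable.
\end{thm}

\begin{proof}
Let a rational closed loop $M$ solve the problem, and put $f_\Delta := \det(I-\Delta M)$. There are $c>0$ and a compact disc in $\mC_+$ outside whose interior $|f_\Delta| \ge c$ for all $\Delta \in \Omega$. Otherwise a convergent subsequence would give a point of $\cK_\Omega$ violating \eqref{eq:problem}. By Rouch\'e's theorem, the number of zeros of $f_\Delta$ in the disc is locally constant on $\Omega$. It is zero for $\Delta=0$, and hence for all $\Delta \in \Omega$. The minimum modulus principle gives $|f_\Delta| \ge c$ on $\mC_+$, so $M(I-\Delta M)^{-1}$ is uniformly bounded in $\Hinf$.

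Conversely, suppose that these maps are uniformly bounded. Then so are $(I-\Delta M)^{-1} = I+\Delta M(I-\Delta M)^{-1}$. Thus $|f_\Delta(s)|$ has a positive lower bound on $\Omega\times\mC_+$, and \eqref{eq:problem} follows by taking limits.
\end{proof}

Suppose, in Example~\ref{ex:scalar}, that the perturbations are continuous on the closed half plane and form a compact set under locally uniform convergence there. For finite $\omega$, the section $\cK_\Omega(\omega)$ is then the set of values $\Delta(i\omega)$. Hence \eqref{eq:problem} is the constraint $T(i\omega) \notin \Lambda(i\omega)$, $T(\infty)\notin\Lambda(\infty)$ of \cite[Thm.~5]{ringh2020}. This covers the examples of that paper. Its general assumptions use only pointwise convergence, and under these the values must be replaced by cluster values.

\begin{ex}
Let $P=1/(s-1)$ and $u=-2y$, so that $T=2/(s+1)$. The family $\delta_a=(s-a)^2/(s+a)^2$, $0\le a\le 1/2$, with $\delta_0 \equiv 1$, depends continuously on $a$ at each point of the closed half plane. A zero of $1+T(\delta_a-1)$ at $i\omega$ requires $\omega=\pm\sqrt3$ and $\delta_a(i\sqrt3)=e^{-i\pi/3}$. This is impossible, since $\arg\delta_a(i\sqrt3)=4\arctan(a/\sqrt3)\in[0,\pi]$. The constraint at infinity also holds. However, for $a>0$ the characteristic polynomial $(s-1)(s+a)^2+2(s-a)^2$ changes sign on $(0,a)$, so the loop is unstable.
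\end{ex}

For templates we need a related statement in which the closed loop may be discontinuous on the imaginary axis.

\begin{lemma}\label{lem:continuation}
Let $\cV$ be a template, $\Delta_0\in\Omega_0(\cV)$, $H\in\Hinf$, and $\gamma<\infty$. Assume that, for almost every $\omega$,
\begin{equation}\label{eq:boundary}
g\big(H(i\omega),X-\Delta_0(i\omega)\big)\le\gamma \quad\text{for all } X\in\cV(\omega).
\end{equation}
Then, for every $\Delta\in\Omega(\cV)$, the function $I-(\Delta-\Delta_0)H$ is invertible in $\Hinf$ and
\begin{equation}\label{eq:interior}
g\big(H(s),\Delta(s)-\Delta_0(s)\big)\le\gamma \quad\text{for all } s\in\mC_+.
\end{equation}
\end{lemma}

\begin{proof}
Write $D=\Delta-\Delta_0$. Inequality \eqref{eq:interior} implies invertibility, because $(I-DH)^{-1}=I+DH(I-DH)^{-1}$. For $\Delta\in\Omega_0(\cV)$, invertibility in turn implies \eqref{eq:interior}, by \eqref{eq:boundary} and the maximum principle. Invertibility is a norm open condition that holds at $\Delta_0$, while \eqref{eq:interior} is preserved under pointwise limits. Both therefore hold on the connected set $\Omega_0(\cV)$ and on its closure.
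\end{proof}

\section{Necessity for time-varying and nonlinear controllers}\label{sec:main}

We begin with two lemmas. The first says that a perturbation can be moved to any point of the template at one frequency, with a vanishing effect elsewhere.

\begin{lemma}\label{lem:peak}
Let $\cV$ be a template, $\Delta_0\in\Omega_0(\cV)$, $\omega_0\in\eR$, and $X\in\cV(\omega_0)$. There is a bounded sequence $D_n\in\cA$ such that
\begin{enumerate}
\item $\Delta_0+D_n\in\Omega_0(\cV)$ and $(\Delta_0+D_n)(i\omega_0)=X$,
\item $D_n(s)\to0$ for all $s\in\tilde{\mC}_+\setminus\{i\omega_0\}$,
\item $D_n(\infty)=0$ if $\omega_0$ is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:peak}.
\end{proof}

Given a controller $K$, let $\cB$ be the set of pairs $(w,z)$ that satisfy \eqref{eq:loop_a}--\eqref{eq:loop_b} in $L_{2e}$ for some $u$ and $y$. Such a pair solves \eqref{eq:loop} with $d=w-\Delta z$. Hence $\gamma(K,\Delta)\le\gamma$ implies
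\begin{equation}\label{eq:behavior}
\|z-z'\|_t\le\gamma\|w-w'-\Delta(z-z')\|_t
\end{equation}
for all $(w,z),(w',z')\in\cB$ and all $t$. The converse holds if the loop is well posed.

\begin{lemma}\label{lem:closed}
In a bounded subset of $\Hinf$, the perturbations that satisfy \eqref{eq:behavior} form a closed set in the pointwise topology.
\end{lemma}

\begin{proof}
Let $\Delta_n\to\Delta$ boundedly, and let $\zeta\in L_2$. The signals $\Delta_n\zeta$ are bounded in $L_2$ and their Laplace transforms converge pointwise, so they converge weakly to $\Delta\zeta$. If $\zeta$ is smooth with compact support in $(0,\infty)$, their derivatives are bounded in $L_2$ as well. Then $\|(\Delta_n-\Delta)\zeta\|_t\to0$ by compactness. By density and causality this holds for all $\zeta\in L_{2e}$, and we may pass to the limit in \eqref{eq:behavior}.
\end{proof}

The next result is the core of the paper. A gain bound near one perturbation, for an arbitrary controller, gives almost the same bound across the template for a rational controller.

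\begin{prop}\label{prop:key}
Equip the spaces in which $w$ and $z$ take values with any inner products. Let $\cV$ be a template, and let $K$ incrementally stabilize some $\Delta_0\in\Omega_0(\cV)$. Assume that \eqref{eq:behavior} holds, with a fixed $\gamma<\infty$, for all $\Delta$ in a pointwise neighborhood $\cU$ of $\Delta_0$ in $\Omega(\cV)$. Let $\cK$ be compact, with $\cK(\omega)\subset\cl(\cV(\omega))$ for all $\omega\in\eR$. Then for each $\gamma'>\gamma$ there is a rational closed loop $M$ such that
\[
g(M(i\omega),X)<\gamma' \quad\text{for all } (\omega,X)\in\cK .
\]
In particular, the interpolation problem for $\cK$ is solvable.
\end{prop}

\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $\cV$ be a regular template. The following are equivalent:
\begin{enumerate}
\item the interpolation problem for $\cl\,\cV$ is solvable;
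\item for some rational controller, $\gamma(K,\Delta)$ is bounded on $\Omega(\cV)$;
\item some controller, possibly time-varying and nonlinear, incrementally stabilizes each $\Delta\in\Omega(\cV)$;
\item for some controller, possibly time-varying and nonlinear, $\gamma(K,\Delta)$ is bounded on the rational members of $\Omega_0(\cV)$.
\end{enumerate}
Moreover, if these hold, the value
\[
\inf_K \ \sup_{\Delta\in\Omega(\cV)}\gamma_p(K,\Delta)
\]
is the same whether $K$ ranges over the controllers in 2) or over those in 3).
\end{thm}

\begin{proof}
Assume 1), and take a rational closed loop $M$ that solves the problem. Then $g(M(i\omega),X)$ is finite and continuous on $\cl\,\cV$, and hence bounded. Lemma~\ref{lem:continuation}, with $H=M$ and $\Delta_0=0$, gives 2). This step does not use regularity. Clearly 2) implies 3) and 4).

Assume 4). The rational members of $\Omega_0(\cV)$ include $0$ and are dense in $\Omega(\cV)$. By Lemma~\ref{lem:closed}, \eqref{eq:behavior} holds on all of $\Omega(\cV)$ with one constant. By regularity we may take $\cK=\cl\,\cV$ in Proposition~\ref{prop:key}, and 1) follows.

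Assume 3). The sets $\{\Delta\in\Omega(\cV)\mid\gamma(K,\Delta)\le c\}$, $c=1,2,\ldots$, cover the compact metric space $\Omega(\cV)$. They are closed, by Lemma~\ref{lem:closed} and well-posedness. By Baire's theorem, one of them contains a nonempty open set $\cU$. Since $\Omega_0(\cV)$ is dense, $\cU$ contains some $\Delta_0\in\Omega_0(\cV)$. Proposition~\ref{prop:key} again gives 1).

For the last assertion, keep these $K$, $c$, and $\cU$, and suppose that $\gamma_p(K,\Delta)\le\beta<\infty$ on $\Omega(\cV)$. Let $\tilde d$ and $\tilde z$ be the differences between two solutions for some $\Delta\in\cU$. Changing first $d_p$ and then $d_o$ gives
\[
\|\tilde z_p\|_t\le\beta\|\tilde d_p\|_t+c\|\tilde d_o\|_t .
\]
Also $\|\tilde z_o\|_t\le c\|\tilde d\|_t$. For each $\varepsilon>0$ there is thus a constant $c_\varepsilon>0$, independent of $\Delta\in\cU$, such that
\[
\|\tilde z_p\|_t^2+\varepsilon^2\|\tilde z_o\|_t^2\le\beta_\varepsilon^2\big(\|\tilde d_p\|_t^2+c_\varepsilon\|\tilde d_o\|_t^2\big),
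\]
where $\beta_\varepsilon^2=(1+\varepsilon)\beta^2+\varepsilon^2c^2$. Apply Proposition~\ref{prop:key} and then Lemma~\ref{lem:continuation} with these weighted norms. This gives a rational controller with weighted gain at most $\beta_\varepsilon+\varepsilon$ on $\Omega(\cV)$. It satisfies 2), and $\gamma_p\le\beta_\varepsilon+\varepsilon$ on $\Omega(\cV)$. Letting $\varepsilon\to0$ proves one inequality between the two values, and the other is trivial.
\end{proof}

For a general admissible $\Omega$ with values in $\cS$, let $\cV_\varepsilon$ be the open $\varepsilon$-neighborhood of $\cK_\Omega$ in $\eR\times\cS$. Here the product carries the maximum of the two metrics.

\begin{cor}\label{cor:envelope}
Let $\Omega$ be admissible, with values in $\cS$. Then each $\cV_\varepsilon$ is a template and $\Omega\subset\Omega(\cV_\varepsilon)$. The interpolation problem for $\cK_\Omega$ is solvable if and only if, for some $\varepsilon>0$, some controller incrementally stabilizes each $\Delta\in\Omega(\cV_\varepsilon)$.
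\end{cor}

\begin{proof}
The values $\Delta(s)$, with $\Delta\in\Omega$ and $s\in\mC_+$ within a given distance of $i\omega$, form a bounded connected set containing $0$. The section $\cK_\Omega(\omega)$ is the decreasing intersection of the closures of these sets, so it is connected and contains $0$. Each section of $\cV_\varepsilon$ is a union of $\varepsilon$-neighborhoods of such sections. Hence $\cV_\varepsilon$ is a template.

By the definition of $\cK_\Omega$ and compactness, for all small $r$ the boundary graphs of all $\Delta\circ\varphi_r$, $\Delta\in\Omega$, lie in $\cV_\varepsilon$. The map $\Delta\mapsto\Delta\circ\varphi_r$ is continuous from $\Omega$ into $\cA$ with its norm. Its image is therefore connected and lies in $\Omega_0(\cV_\varepsilon)$. Letting $r\to0$ gives the inclusion.

A solution for $\cK_\Omega$ is also a solution for $\cl\,\cV_\varepsilon$ when $\varepsilon$ is small, and the first step in the proof of Theorem~\ref{thm:main} then gives a controller. For the converse, use the same Baire argument and apply Proposition~\ref{prop:key} with $\cK=\cK_\Omega$.
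\end{proof}

\section{Examples: structured balls and nearly real gains}\label{sec:examples}

\subsection{Complex $\mu$-synthesis}
Let $\mu(Z)$ be the reciprocal of the least norm of an $X\in\cS$ with $\det(I-XZ)=0$, and let $\mu(Z)=0$ if there is no such $X$ \cite{packard1993}. Take $U$ in Example~\ref{ex:convex} to be the open ball of radius $\rho$ in $\cS$. By Theorem~\ref{thm:main}, some controller incrementally stabilizes each $\cS$-valued $\Delta$ with $\|\Delta\|_{\Hinf}\le\rho$ if and only if
\[
\inf_{M\in\cT}\ \max_{\omega\in\eR}\ \mu(M(i\omega))<1/\rho .
\]
Thus LTV controllers improve neither the robust stability radius nor the optimal robust performance. This holds for any number of full or repeated complex blocks, whether or not $\mu$ equals its scaled norm bound.

\subsection{Nearly real gains}
In Example~\ref{ex:scalar}, let $P$ be real, with exactly one pole $p_1$ and one zero $z_1$ in the closed right half plane, where $0<p_1<z_1$. For $k>1$ and $0<\varepsilon<1$, consider all $\delta\in\Hinf$ whose values lie within distance $\varepsilon$ of $[1,k]$. Each of them is invertible in $\Hinf$, so none cancels the unstable pole. We claim that this family can be incrementally stabilized by one controller, for some $\varepsilon$, if and only if
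\begin{equation}\label{eq:gain}
k<(z_1/p_1)^2 .
\end{equation}

Suppose that such a controller exists. By Example~\ref{ex:convex} and Theorem~\ref{thm:main}, a rational controller stabilizes all constant gains in $[1,k]$, and the classical argument of \cite{tannenbaum1980} applies. The function $T$ omits $(-\infty,-1/(k-1)]$ on $\mC_+$. Hence $\sqrt{1+(k-1)T}$ maps $\mC_+$ into itself, taking $z_1$ to $1$ and $p_1$ to $\sqrt k$. It is bounded and so not an automorphism. The Schwarz--Pick lemma then gives \eqref{eq:gain}.

Conversely, under \eqref{eq:gain} some rational controller stabilizes all constant gains in $[1,k]$ \cite{tannenbaum1980, khargonekar1985non}. By compactness it satisfies \eqref{eq:problem} for all gains near $[1,k]$, and Theorem~\ref{thm:main} applies for small $\varepsilon$.

For instance, take $P=(s-2)/(s^2-1)$. Periodic digital controllers achieve arbitrarily large margins against constant gains \cite{francis1988}. Yet no LTV controller stabilizes all stable perturbations whose Nyquist plots lie within $\varepsilon$ of $[1,4]$, however small $\varepsilon>0$ is.

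\section{Conclusions and future directions}\label{sec:conclusions}
For uncertainty given by a regular template, the interpolation problem decides robust stabilizability among all incrementally stabilizing controllers, and rational controllers lose nothing in worst-case performance. We make no claim about nonlinear controllers whose closed loops have finite gain but infinite incremental gain, as may happen with switching. Also, statement 3) of Theorem~\ref{thm:main} involves the closed set $\Omega(\cV)$, whereas statement 4) needs only rational perturbations but requires a common bound. We do not know whether that bound can be dropped, at the price of an arbitrarily small shrinking of the template.

\appendix

\subsection{Proof of Lemma~\ref{lem:peak}}\label{app:peak}
The section $\cV(\omega_0)$ is open and connected, so it contains a path from $X_0:=\Delta_0(i\omega_0)$ to $X$. By Weierstrass' theorem there is an $\cS$-valued polynomial $q$ with $q(0)=0$, $q(1)=X-X_0$, and $X_0+q([0,1])\subset\cV(\omega_0)$. Choose $\alpha\in(0,1)$ so small that $X_0+q(C)\subset\cV(\omega_0)$, where $C$ is the closed $\alpha$-neighborhood of $[0,1]$ in $\mC$.

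The function $\psi(s):=1/(1+s^{2\alpha/\pi})$ belongs to $\cA$, with $\psi(0)=1$ and $\psi(\infty)=0$. For $\rho\ge0$ and $|\theta|\le\alpha$,
\[
\left|\frac1{1+\rho e^{i\theta}}-\frac1{1+\rho}\right|\le|\theta| .
\]
Hence $\psi$ takes values in the convex set $C$. For $\tau\in[0,1]$ put
\[
D_{n,\tau}(s):=q\big(\tau\,\psi(n(s-i\omega_0))\big),
\]
with $1/s$ in place of $s-i\omega_0$ if $\omega_0=\infty$.

Since $\cV$ is open and $C$ is compact, $\Delta_0(i\omega)+q(C)\subset\cV(\omega)$ for all $\omega$ in a neighborhood of $\omega_0$. Outside this neighborhood, $D_{n,\tau}(i\omega)\to0$ uniformly in $\omega$ and $\tau$, while the boundary graph of $\Delta_0$ is a compact subset of $\cV$. For large $n$, the boundary graph of $\Delta_0+D_{n,\tau}$ thus lies in $\cV$ for every $\tau$. These functions form a norm continuous path starting at $\Delta_0$, so they lie in $\Omega_0(\cV)$. After discarding finitely many $n$, the functions $D_n:=D_{n,1}$ have the stated properties.
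\qed

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}
We successively make the closed loop linear, time-invariant, and rational. The hypotheses of the proposition are in force throughout. Put
\[
\cD:=\{D\in\cA\mid D(\infty)=0,\ \Delta_0+D\in\cU\}.
\]
This set contains $0$ and is norm separable. Each $D\in\cD$ is a norm limit of strictly proper stable rational functions. Its compression to $L_2$ of a bounded interval is therefore compact.

For signals on the whole line, $\|\cdot\|_t$ is the norm on $(-\infty,t]$, and $(S_\tau f)(t):=f(t-\tau)$. Let $\cX$ be the set of bounded \emph{real}-linear operators $F$, between the spaces $L_2(\mR)$ of the dimensions of $w$ and $z$, such that
\begin{subequations}\label{eq:X}
\begin{align}
&\|Ff\|_t\le\gamma\|f-DFf\|_t, \label{eq:X_a}\\
&\Pi_1\big(Ff-M_0(f+\Delta_0Ff)\big)=0, \label{eq:X_b}\\
&F(I-\Delta_0M_0)\Pi_2f=M_0\Pi_2f \label{eq:X_c}
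\end{align}
\end{subequations}
for all $f\in L_2(\mR)$, $t\in\mR$, and $D\in\cD$. Taking $D=0$ shows that each $F\in\cX$ is causal and has norm at most $\gamma$.

\begin{lemma}\label{lem:hull}
In the weak operator topology, $\cX$ is a nonempty compact metrizable space, and $\sigma_\tau F:=S_{-\tau}FS_\tau$ is a continuous flow on it.
\end{lemma}

\begin{proof}
Let $\Phi$ be the closed-loop map $d\mapsto z$ for $K$ and $\Delta_0$. It is Lipschitz on $L_2[0,\infty)$, and $(f+\Delta_0\Phi(f),\Phi(f))\in\cB$ for each $f$. For $D\in\cD$, \eqref{eq:behavior} therefore gives
\[
\|\Phi(f)-\Phi(f')\|_t\le\gamma\|f-f'-D(\Phi(f)-\Phi(f'))\|_t .
\]
If $(w,z)\in\cB$, then $z-M_0w=G_{12}(u-R_0G_{21}w)$. By \eqref{eq:annihilate},
\[
\Pi_1\big(\Phi(f)-M_0(f+\Delta_0\Phi(f))\big)=0 .
\]
Also by \eqref{eq:annihilate}, $M_0\Pi_2=G_{11}\Pi_2$. Adding $(\Pi_2h,M_0\Pi_2h)$ to a pair in $\cB$ thus gives a pair in $\cB$ with the same $u$ and $y$. By uniqueness of solutions,
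\[
\Phi\big(f+(I-\Delta_0M_0)\Pi_2h\big)=\Phi(f)+M_0\Pi_2h .
\]

A Lipschitz map between separable real Hilbert spaces has a point of G\^ateaux differentiability \cite[Ch.~6]{benyamini2000}. At such a point all directional derivatives exist in norm and form a bounded real-linear operator. Let $\Phi'$ be such a derivative of $\Phi$. Taking difference quotients in the last three displays shows that $\Phi'$ satisfies \eqref{eq:X} on the half line.

Extend $\Phi'$ to the line by restricting its input to $[0,\infty)$ and extending its output by zero. The operators $F_n:=S_{-n}\Phi'S_n$ are causal and have norm at most $\gamma$. If $f$ is supported in $[a,\infty)$, they satisfy \eqref{eq:X} for this $f$ as soon as $n\ge-a$.

The ball of operators of norm at most $\gamma$ is weakly compact and metrizable. Let $F$ be the limit of a subsequence of $(F_n)$. For $f$ as above, \eqref{eq:X_b} and \eqref{eq:X_c} pass to the weak limit. The signals $F_nf$ are supported in $[a,\infty)$, and $D$ is compact on $L_2[a,t]$. Hence the right side of \eqref{eq:X_a} converges along the subsequence, while the left side is weakly lower semicontinuous. So $F$ satisfies \eqref{eq:X} for a dense set of $f$, and thus $F\in\cX$.

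The same limit argument shows that $\cX$ is closed. The conditions \eqref{eq:X} are shift invariant. Joint continuity of the flow follows from the norm bound and the strong continuity of $S_\tau$.
\end{proof}

\begin{lemma}\label{lem:average}
There is an $H\in\Hinf$ that satisfies \eqref{eq:X_b} and \eqref{eq:X_c} in place of $F$, and satisfies \eqref{eq:boundary} for almost every $\omega$.
\end{lemma}

\begin{proof}
\emph{Step 1: the average.} By the Krylov--Bogolyubov theorem, the flow on $\cX$ has an invariant Borel probability measure. By the Krein--Milman theorem, the set of such measures has an extreme point $\nu$. The space $\cE:=L_2(\cX,\nu)$ is separable, and $U_\tau h:=h\circ\sigma_\tau$ is a strongly continuous unitary group on it. Write $U_\tau=e^{i\tau A}$ with $A$ self-adjoint, and let $E_\lambda$ be the orthogonal projection onto $\ker(A-\lambda)$. Then $E_\lambda=0$ for all but countably many $\lambda$.

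The measure $\nu$ is ergodic, that is, only constants are fixed by all $U_\tau$. Otherwise a level set of a fixed function would split $\nu$ into two distinct invariant measures. Consequently,
\begin{equation}\label{eq:ergodic}
E_0h=\textstyle\int h\,d\nu .
\end{equation}

Split $F\in\cX$ into its complex-linear and antilinear parts,
\[
F^cf:=\tfrac12\big(Ff-iF(if)\big),\quad F^af:=\tfrac12\big(Ff+iF(if)\big).
\]
Define $H:=\int F^c\,d\nu(F)$ as a weak integral. This operator is bounded, complex-linear, and causal. It commutes with shifts because $\nu$ is invariant. It is thus given by a transfer function $H\in\Hinf$. Equations \eqref{eq:X_b} and \eqref{eq:X_c} are affine in $F$ and have complex-linear coefficients. They therefore hold for $F^c$ and for $H$.

Let $t\to\infty$ in \eqref{eq:X_a}, square, and add the inequalities for $f$ and $if$. The parallelogram law gives
\begin{equation}\label{eq:split}
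\|F^cf\|^2\le\gamma^2\|f-DF^cf\|^2+\gamma^2\|DF^af\|^2 .
\end{equation}

\emph{Step 2: a frequency-wise inequality.} We also write $\cE$ for its vector-valued versions. The map $F\mapsto F^cf$ is bounded and weakly continuous, and hence measurable. By Fubini's theorem it defines an element $Yf$ of $L_2(\mR;\cE)$. The definition of the flow gives $YS_\tau=S_\tau U_\tau Y$.

Let $W$ be the unitary operator $(Wh)(t):=U_{-t}h(t)$ on $L_2(\mR;\cE)$. Since $WS_\tau U_\tau=S_\tau W$, the bounded operator $WY$ commutes with shifts. It is therefore a Fourier multiplier:
\[
\widehat{WYf}(\omega)=\Theta(\omega)\hat f(\omega).
\]
Here $\Theta$ is a bounded measurable function whose values are linear maps from the input space into $\cE$. Since $E_0U_{-t}=E_0$, \eqref{eq:ergodic} gives $E_0WYf=Hf$. Thus
\begin{equation}\label{eq:mean}
E_0\Theta(\omega)=H(i\omega)\quad\text{for almost every }\omega .
\end{equation}
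The same construction applies to the complex-linear operators $f\mapsto F^a\bar f$, and gives a multiplier $\Theta_a$.

In a spectral representation of $A$, the operator $W$ is multiplication by $e^{-i\lambda t}$, which translates the Fourier transform by $\lambda$. Hence $WDW^{-1}$ is the multiplier $D(i(\omega+A))$, defined entrywise by the functional calculus. Moreover, $W$ fixes signals that do not depend on $F$.

Now integrate \eqref{eq:split} with respect to $\nu$, apply $W$, and use Plancherel's theorem. In the last term, substitute $-\omega$ for $\omega$. Take $\hat f$ to be a vector $\xi$ times the indicator function of an arbitrary set of finite measure. It follows that, for almost every $\omega$,
\begin{align}
\|\Theta(\omega)\xi\|_{\cE}^2\le{}&\gamma^2\|\xi-D(i(\omega+A))\Theta(\omega)\xi\|_{\cE}^2\nonumber\\
&+\gamma^2\|D(i(A-\omega))\Theta_a(-\omega)\bar\xi\|_{\cE}^2 .\label{eq:fibre}
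\end{align}
By separability and continuity, a single null set serves for all $\xi$ and all $D\in\cD$.

\emph{Step 3: concentration at one frequency.} Fix $\omega\in\mR$ such that \eqref{eq:mean} and \eqref{eq:fibre} hold and $E_{2\omega}=0$. This excludes only a null set. Let $X\in\cV(\omega)$, put $X_1:=X-\Delta_0(i\omega)$, and take $D_n$ from Lemma~\ref{lem:peak} with $\omega_0=\omega$. Since $D_n\to0$ pointwise in $\mC_+$, we have $D_n\in\cD$ for large $n$.

On the imaginary axis, $D_n$ converges boundedly to $X_1$ at $i\omega$ and to $0$ elsewhere. By the spectral theorem,
\begin{align*}
D_n(i(\omega+A))&\to X_1E_0,\\
D_n(i(A-\omega))&\to X_1E_{2\omega}=0
\end{align*}
in the strong operator topology. Passing to the limit in \eqref{eq:fibre} and using \eqref{eq:mean}, we obtain
\[
|H(i\omega)\xi|\le\|\Theta(\omega)\xi\|_{\cE}\le\gamma|\xi-X_1H(i\omega)\xi|
\]
for all $\xi$. By \eqref{eq:g}, this is \eqref{eq:boundary}.
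\end{proof}

We now complete the proof of the proposition. Apply Lemma~\ref{lem:continuation} to $H$. The case $\Delta=0$ shows that
\[
\hat M:=H(I+\Delta_0H)^{-1}=(I+H\Delta_0)^{-1}H
\]
belongs to $\Hinf$. Equations \eqref{eq:X_b} and \eqref{eq:X_c} for $H$ read
\begin{align*}
\Pi_1\big(H-M_0(I+\Delta_0H)\big)&=0,\\
\big(H-(I+H\Delta_0)M_0\big)\Pi_2&=0 .
\end{align*}
Hence $\Pi_1(\hat M-M_0)=0$ and $(\hat M-M_0)\Pi_2=0$. It follows that $\hat M=M_0+M_1QM_2$, where $Q:=J_1(\hat M-M_0)J_2\in\Hinf$. Furthermore,
\[
I-\Delta\hat M=\big(I-(\Delta-\Delta_0)H\big)(I+\Delta_0H)^{-1},
\]
so \eqref{eq:interior} becomes
\begin{equation}\label{eq:Mhat}
g(\hat M(s),\Delta(s))\le\gamma\quad\text{for } s\in\mC_+,\ \Delta\in\Omega(\cV).
\end{equation}

Put $M^r:=M_0+M_1(Q\circ\varphi_r)M_2$, which lies in $\cT$. Since $M_0,M_1,M_2\in\cA$ and $Q$ is bounded, $M^r-\hat M\circ\varphi_r\to0$ uniformly as $r\to0$. We claim that $g(M^r(i\omega),X)<\gamma'$ on $\cK$ for all small $r$.

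If not, there are $r_n\to0$ and $(\omega_n,X_n)\in\cK$ for which this fails. After passing to a subsequence, $(\omega_n,X_n)\to(\omega,X)\in\cK$ and $M^{r_n}(i\omega_n)\to Z$. Then $g(Z,X)\ge\gamma'$ by continuity. The points $s_n:=\varphi_{r_n}(i\omega_n)$ tend to $i\omega$, and $\hat M(s_n)\to Z$. Thus \eqref{eq:Mhat} gives $g(Z,\Delta(i\omega))\le\gamma$ for every $\Delta\in\Omega_0(\cV)$. By Lemma~\ref{lem:peak}, these values $\Delta(i\omega)$ fill $\cV(\omega)$. Since $X\in\cl(\cV(\omega))$, we get $g(Z,X)\le\gamma$, a contradiction.

Finally, $\cK$ is compact and the rational closed loops are dense in $\cT$. The strict inequality therefore also holds for a rational closed loop sufficiently close to $M^r$.
\qed

\begin{remark}\label{rem:real}
Complex perturbations are not needed for real systems. Let $G$ be real, and let $\cV$ be a regular template invariant under $(\omega,X)\mapsto(-\omega,\bar X)$. Consider the component of $0$ among the real members of $\Omega_0(\cV)$. Suppose that a controller acting on real signals incrementally stabilizes each member of the pointwise closure of this component. Then statement 2) of Theorem~\ref{thm:main} holds with a real rational controller.

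To see this, apply Baire's theorem to that closure, so that $\Delta_0$ and the members of $\cD$ are real. Complexify $\Phi'$, and restrict $\cX$ to complexifications of real operators. Then $F^a=0$ and $H$ is real. In Step~3, take $\omega\ne0$ and use $D_n(s)+\overline{D_n(\bar s)}$. The proof of Lemma~\ref{lem:peak} applies to this sum, since each term tends to zero uniformly near the peak of the other. The additional peak contributes $\bar X_1E_{-2\omega}$, which vanishes for all but countably many $\omega$. The rest of the proof is unchanged, with real factorizations and real rational approximants.
\end{remark}

\end{document}
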